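# The Price of Unbounded Heterogeneity in Decentralized Optimization with Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits decentralized non-convex optimization requires when heterogeneity is unrestricted. Only the average of the $n$ local objectives is assumed to be $L$-smooth, with initial gap $\Delta$. In dimension $d\gtrsim\log(nL\Delta/\epsilon^2)$, finding an $\epsilon$-stationary point takes $\Theta(n\log n\cdot dL\Delta/\epsilon^2)$ bits on every connected graph. If each edge carries $B$ bits per round and also $d\ge Bn^2$, the optimal number of rounds is $\Theta(\kappa\,dL\Delta/(B\epsilon^2))$, where $\kappa$ is an explicit maximum over partitions of the graph. The upper bounds are attained by a deterministic two-timescale algorithm with a constant step size. The lower bounds hold for all randomized interactive protocols with unlimited local computation.

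## I. Introduction

Suppose that $n\ge2$ agents sit at the nodes of a connected undirected graph $\mathcal G=(V,E)$. Agent $i$ holds a differentiable, possibly non-convex function $f_i$, and the agents wish to solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

When $d$ is large, messages have to be compressed. A standard approach is to maintain a surrogate variable and transmit compressed corrections to it, as in CHOCO-SGD [3] and BEER [4]. Liu, Yau and Wai [1], [2] derived this mechanism from majorization-minimization. Their TiCoPD algorithm converges at rate $\mathcal O(1/T)$ without a bound on $\|\nabla f_i-\nabla f_j\|$. Heterogeneity still enters that guarantee twice. The initial Lyapunov value contains the local gradients, and the smoothness of every $f_i$ bounds the differences between local Hessians. This leaves open whether heterogeneity has an intrinsic cost in bits.

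Existing lower bounds do not settle the question. The bounds of order $1/\epsilon^2$ for compressed methods [5] and for bandwidth-limited graphs [6] build on [7] and restrict the algorithm. The bounds for arbitrary protocols in [8], [9] that apply to stationarity come from convex instances and are logarithmic in $1/\epsilon$. Discrete local search is treated in [10]. Closest to our result in its dependence on $n$ is Viola's $\Omega(n\log n)$ bound for testing one exact sum in a finite cyclic group [11].

This paper gives matching bounds with no restriction on the algorithm or on the heterogeneity. Our contributions are:

- We propose the **T**wo-t**i**mescale **Mo**dular **G**radient (TiMoG) algorithm, whose surrogate tracks the *average* gradient. Neither its rate nor its message length depends on the heterogeneity.
- We prove that every protocol needs $\Omega(n\log n\cdot dL\Delta/\epsilon^2)$ bits. Each individual cut needs only $\mathcal O(dL\Delta/\epsilon^2)$ bits, so cut-set bounds cannot give the factor $\log n$. We obtain it from a new information inequality, Lemma B.1.
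- We determine the optimal round complexity of every graph in the bandwidth-limited regime, up to an absolute constant. Neither the minimum cut nor the spectral gap determines it.

## II. Problem Statement

Throughout, $T_\epsilon:=L\Delta/\epsilon^2$, and the constants in $\mathcal O,\Omega,\Theta$ are absolute.

In a *protocol*, each agent knows its own $f_i$ completely, as well as $\mathcal G,L,\Delta,\epsilon$ and a shared random string. Messages and outputs are arbitrary measurable functions of what the agent knows and has received. The protocol *solves* (1) if, on every admissible instance, the output $x$ of agent 1 satisfies $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$. We use two worst-case costs.

- **Bits.** This is the total number of bits sent. The next speaker is determined by the bits sent so far and the shared string. Our lower bound even lets every agent hear every bit.
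- **Rounds.** This is the number of synchronous rounds when each edge carries $B$ bits per round in each direction.

For a partition $\mathcal P$ of $V$, let $E(\mathcal P)$ be the set of edges joining different parts. Define
$$\kappa:=\max_{|\mathcal P|\ge2}\frac{|\mathcal P|\log_2|\mathcal P|}{|E(\mathcal P)|}.\tag{2}$$

## III. Proposed TiMoG Algorithm

All agents hold the same iterate $x^t$, the same surrogate $\hat g^t\approx\nabla f(x^t)$, and the same radius $R_t$.

**Majorization Minimization.** By smoothness, for every $x$,
$$f(x)\le f(x^t)+\langle\hat g^t,x-x^t\rangle+2L\|x-x^t\|^2+\tfrac1{6L}\|\nabla f(x^t)-\hat g^t\|^2 .$$
The right side is minimized at $x^t-\hat g^t/(4L)$. Only the error in the average gradient appears, so no local gradient has to be tracked.

**Modular Aggregation.** Suppose the agents hold arbitrarily large vectors $e_i$ whose mean $e$ satisfies $\|e\|\le R$. By Kashin's theorem [16], there is an absolute constant $c_0\in(0,1]$ such that, for every $d$, some $u_1,\dots,u_{2d}\in\mathbb R^d$ satisfy
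$$\tfrac1{2d}\textstyle\sum_a\langle u_a,z\rangle^2=\|z\|^2,\qquad\tfrac1{2d}\sum_a|\langle u_a,z\rangle|\ge c_0\|z\|\qquad\forall z.\tag{3}$$
Put $\gamma=c_0^2/144$. For each $a$, fix a spanning tree $\mathcal T_a$ rooted at agent 1. Fix also word lengths $b_{ij}$ on the edges such that
$$\textstyle\sum_{(i,j)\in\mathcal T_a}2^{-b_{ij}}\le\gamma/2\qquad\forall a.\tag{4}$$

For each $a$, agent $i$ forms $c_0\langle u_a,e_i\rangle/(12nR)$ and adds the messages of its children in $\mathcal T_a$, modulo 1. It rounds the result to $b_{ij}$ bits and sends it to its parent $j$. The root rounds the total to $\lceil\log_2(2/\gamma)\rceil$ bits and sends it back down the tree.

Every agent now knows $c_0\langle u_a,e\rangle/(12R)$ modulo 1, up to error $\gamma$, for all $a$. By a common rule, they select a vector $Q_R(e_1,\dots,e_n)$ of norm at most $R$ that is consistent with these values. Appendix A shows that
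$$\|Q_R(e_1,\dots,e_n)-e\|\le R/2.\tag{5}$$

**Two-timescale Updates.** Aggregation runs on the fast timescale and halves the bound on the surrogate's error. The slow step enlarges that bound by a known amount.

> **Algorithm 1: TiMoG**
>
> Initialize $x^0=0$, $\hat g^{-1}=0$, $R_0=\sqrt{2L\Delta}$. For $t=0,1,\dots$:
>
> 1. *Surrogate update:* $\hat g^t=\hat g^{t-1}+Q_{R_t}\big((\nabla f_i(x^t)-\hat g^{t-1})_{i\in V}\big)$.
> 2. *Descent:* $x^{t+1}=x^t-\hat g^t/(4L)$.
> 3. *Radius update:* $R_{t+1}=R_t/2+\|\hat g^t\|/4$.

**Remark III.1.** Recovering a sum from residues goes back to Körner and Marton [12]. Real-valued versions appear in [13]–[15]. The surrogate recursion follows [1], [3], and adaptive quantizer ranges appear in [17]. Unlike TiCoPD, TiMoG uses knowledge of the graph. Its decoder is a search, for which we claim no computational efficiency.

## IV. Convergence Analysis

Our assumptions concern only the average $f$.

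**Assumption IV.1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption IV.2.** $f(0)-\inf f\le\Delta$.

An instance is *admissible* if both hold. The guarantee for TiMoG is as follows.

**Theorem IV.3.** *On every admissible instance and for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{12L\Delta}T .$$
*The test $\|\hat g^t\|+R_t/2\le\epsilon$ certifies $\|\nabla f(x^t)\|\le\epsilon$, and it passes within $48T_\epsilon+1$ iterations. One choice of trees and word lengths uses $\mathcal O(nd\log n)$ bits per iteration. Another uses $\mathcal O(\kappa(d/B+n^2))$ rounds per iteration.*

Our main result is the converse.

**Theorem IV.4.** *There are absolute constants $c,C>0$ with the following property. If $T_\epsilon\ge C$ and $d\ge C\log(nT_\epsilon)$, then every protocol that solves (1) needs at least*
$$c\,n\log n\cdot d\,T_\epsilon\ \text{ bits},\qquad\text{and at least}\qquad c\,\kappa\,d\,T_\epsilon/B\ \text{ rounds}.$$

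Under these conditions the bit complexity is $\Theta(n\log n\cdot dT_\epsilon)$ on every connected graph. If also $d\ge Bn^2$, the round complexity is $\Theta(\kappa dT_\epsilon/B)$. Randomization, local training and higher-order information therefore save at most a constant factor. The local functions in our hard instances are infinitely differentiable and bounded below. Their gradients are Lipschitz, with constants much larger than $L$.

Under the stronger assumption of [1] that every $f_i$ is $L$-smooth, the same price must still be paid at least once.

**Proposition IV.5.** *Let $n,d,T_\epsilon\ge C$. Every protocol that solves all admissible instances of the form $f_i(x)=\frac L2\|x\|^2-\langle g_i,x\rangle$ needs at least $c\,nd\log n$ bits.*

The proofs are in the appendices. The logarithm arises as follows. Independent noise held by different agents remains independent given the transcript, so the unresolved variances add. If $s$ agents share one unit of noise variance, each must therefore be resolved at variance $1/s$. Under a large zero-sum mask, the protocol cannot tell which $s$ is in force. A typical agent must supply information at all these scales, and the total is a harmonic sum. A hidden path in the objective forces the agents to pay this cost $\Omega(T_\epsilon)$ times.

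## V. Examples

If $\mathcal G$ has edge connectivity $\lambda$, then $|E(\mathcal P)|\ge\lambda|\mathcal P|/2$. Hence
$$2/\lambda\le\kappa\le2\log_2n/\lambda .$$
The ring, which is the topology tested in [1], attains the upper bound with $\kappa=\log_2n$. So does the complete graph, with $\kappa=2\log_2n/(n-1)$.

Two cliques of size $n/2$ joined by two edges have $\kappa=1$ for large $n$. This graph has the same minimum cut as the ring, and both Laplacians have condition number $\Theta(n^2)$. Nevertheless, their optimal round complexities differ by a factor $\Theta(\log n)$.

## VI. Conclusions

Unrestricted heterogeneity has a finite price, namely $\Theta(\log n)$ bits per agent, coordinate and gradient step. On a bandwidth-limited graph, the resulting time is governed by (2). Our constants are not optimized, and the proof sends the heterogeneity to infinity. We have not determined the complexity at intermediate heterogeneity, or the round complexity when $d<Bn^2$.

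## Appendix A. Proof of Theorem IV.3

**Contraction.** Let $z=Q_R-e$, so that $\|z\|\le2R$, and suppose $z\neq0$. In the second mean of (3), the terms below $c_0\|z\|/3$ contribute at most $c_0\|z\|/3$. By the first identity, so do the terms above $3\|z\|/c_0$. Hence some $|\langle u_a,z\rangle|$ lies between these thresholds.

For this $a$, the number $c_0|\langle u_a,z\rangle|/(12R)$ lies in $[c_0^2\|z\|/(36R),\,1/2]$. It is also within $2\gamma$ of an integer. Thus $\|z\|\le72\gamma R/c_0^2=R/2$, which is (5).

**Convergence.** Write $g^t=\nabla f(x^t)$ and $\alpha=1/(4L)$. The assumptions give $\|g^0\|\le R_0$. By (5) and induction, $\|g^t-\hat g^{t-1}\|\le R_t$ and $\|g^t-\hat g^t\|\le R_t/2$. Therefore
$$f(x^{t+1})\le f(x^t)-\tfrac\alpha2\|g^t\|^2-\tfrac{3\alpha}8\|\hat g^t\|^2+\tfrac\alpha8R_t^2,\qquad R_{t+1}^2\le\tfrac12R_t^2+\tfrac18\|\hat g^t\|^2 .$$
The Lyapunov function $F_t=f(x^t)-\inf f+\alpha R_t^2$ thus satisfies $F_0\le3\Delta/2$ and
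$$F_{t+1}\le F_t-\alpha\big(\tfrac12\|g^t\|^2+\tfrac14\|\hat g^t\|^2+\tfrac38R_t^2\big).$$
Summing gives $\sum_t\|g^t\|^2\le12L\Delta$ and $\sum_t(\|\hat g^t\|+R_t/2)^2\le48L\Delta$.

**Bits.** Use one spanning tree with $b_{ij}=\lceil\log_2(2n/\gamma)\rceil$.

**Rounds.** We decompose the graph by connectivity, as in [19]. Let $\mathcal P_0=\{V\}$. Obtain $\mathcal P_k$ from $\mathcal P_{k-1}$ by repeatedly splitting a part along a cut of its induced subgraph that has fewer than $2^k$ edges. Each part of $\mathcal P_k$ is then a singleton or is $2^k$-edge-connected. Moreover $|E(\mathcal P_k)|\le2^k|\mathcal P_k|$, so (2) gives $\log_2|\mathcal P_k|\le\kappa2^k$.

An edge has *rank* $k$ if it lies inside a part of $\mathcal P_k$ and joins two parts of $\mathcal P_{k+1}$. If rank $k$ occurs, then $2^k<n$ and $\kappa2^{k+1}\ge1$.

In each part of $\mathcal P_k$, contract its subparts. By the Nash-Williams–Tutte theorem [18], a $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. Each contracted graph therefore has $m_k=\max\{1,2^{k-1}\}$ of them. Let $\mathcal T_a$ be the union, over all $k$ and all parts, of tree number $a\bmod m_k$. This is a spanning tree of $\mathcal G$, and it has at most $|\mathcal P_{k+1}|\le2^{\kappa2^{k+1}}$ edges of rank $k$.

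Give the edges of rank $k$ word length $\lceil C_0\kappa2^{k+1}\rceil$. The sum in (4) is at most $\sum_k2^{-(C_0-1)\kappa2^{k+1}}\le2^{2-C_0}$, where $k$ runs over the ranks that occur. So (4) holds for a large constant $C_0$.

Let $q\le n$ be the largest $m_k$ among these ranks, and note that $\kappa q\ge1/4$. Divide the indices $a$ into consecutive batches of size $qB$. An edge of rank $k$ serves at most $qB/m_k$ indices of a batch, and so carries $\mathcal O(\kappa qB)$ bits for it.

Use time slots of $\mathcal O(\kappa q)$ rounds. An agent at depth $h$ of a tree sends its word for batch $j$ in slot $j+n-h$. The tree depends only on the position of $a$ within its batch. Thus, in one slot, each position uses each edge at most once, and the schedule is feasible. It has at most $2d/(qB)+n+1$ slots, for a total of $\mathcal O(\kappa(d/B+n^2))$ rounds. The downward pass costs no more. ∎

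## Appendix B. Protocols on a Randomly Split Sum

Consider $n\ge2$ agents with inputs $a_i\in\mathbb R^D$, and a deterministic protocol that broadcasts at most $b$ bits on every input. Let $\xi$ be a centered Gaussian on $Z=\{a:\sum_ia_i=0\}$, with covariance $\Lambda^2I$ and density $p_\Lambda$. For a random vector $v$ independent of $\xi$, let $\Pi(v)$ be the transcript on input $\xi+(v/n,\dots,v/n)$.

We let $\Lambda\to\infty$. The protocol may depend on $\Lambda$, and all $o(1)$ terms are uniform over protocols. For each $z\in Z$, the total variation distance between $\xi$ and $\xi+z$ tends to zero. Dominated convergence gives the following fact.

**(S)** Suppose $a,a'$ are random inputs with the same sum, and $(a,a',Y)$ is independent of $\xi$. Then $(\xi+a,Y)$ and $(\xi+a',Y)$ are $o(1)$ apart in total variation.

In other words, it does not matter which agent carries which summand of $v$.

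We need two further tools. Suppose some agents add independent Gaussian noise to a common set of coordinates. The inputs that produce a given transcript $\tau$ form a product set. Its probability therefore factors as $P_\tau(a)=\prod_iq_{\tau,i}(a_i)$. The Fisher information matrix of a noisy agent $i$, in the noisy coordinates, is
$$\mathbf F_i=\textstyle\sum_\tau\nabla_iP_\tau\nabla_iP_\tau^\top/P_\tau .$$
In these coordinates $P_\tau$ is either smooth and positive or identically zero, and zero terms are omitted.

Fix an input $a$ and put $\Psi_\tau(\xi)=\sqrt{p_\Lambda(\xi)P_\tau(\xi+a)}$. Let $\lambda\in\mathbb R^n$ be supported on the noisy agents, with $\sum_i\lambda_i=0$ and $\sum_i|\lambda_i|=2$. For $\delta$ supported on the noisy coordinates, write $\lambda\delta=(\lambda_i\delta)_i\in Z$ and $|\lambda|\delta=(|\lambda_i|\delta)_i$.

First, for every set $\mathcal A$ of transcripts,
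$$\sum_{\tau\in\mathcal A}\int\Psi_\tau(\xi-\lambda\delta)\Psi_\tau(\xi+\lambda\delta)\,d\xi\le\sqrt{\pi_+\pi_-},\qquad\pi_\pm:=\mathbb E_\xi\sum_{\tau\in\mathcal A}P_\tau(\xi+a\pm|\lambda|\delta).\tag{6}$$
Indeed, $p_\Lambda(\xi-\lambda\delta)p_\Lambda(\xi+\lambda\delta)\le p_\Lambda(\xi)^2$. By the factorization, $P_\tau(\cdot-\lambda\delta)P_\tau(\cdot+\lambda\delta)$ is unchanged when $\lambda$ is replaced by $|\lambda|$. This is the cut-and-paste property of [20]. Cauchy–Schwarz then gives (6). Note that in $\pi_\pm$ the sum of the inputs is shifted by $\pm2\delta$.

Second,
$$4\sum_\tau\int(\partial_{\lambda\delta}\Psi_\tau)^2d\xi=\sum_i\lambda_i^2\,\delta^\top\mathbb E_\xi\mathbf F_i(\xi+a)\,\delta+\frac{\|\lambda\delta\|^2}{\Lambda^2}.\tag{7}$$
The cross terms vanish because $\sum_\tau P_\tau=1$. This gives $\sum_\tau\partial_iP_\tau=0$ and, for $i\ne j$, $\sum_\tau\partial_iP_\tau\,\partial_jP_\tau/P_\tau=\sum_\tau\partial_i\partial_jP_\tau=0$.

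Fisher information was used to analyze broadcast protocols in [21]. The next lemma bounds it from below at every noise scale and then integrates over the scales.

**Lemma B.1.** *Let $\theta\in\mathbb R^D$, disjoint coordinate sets $K_1,\dots,K_J$, and a set $\mathcal A$ of transcripts be jointly random and independent of $\xi$. Given them, let $G_j,G_j'$ be independent standard Gaussian vectors supported on $K_j$. Let $\sigma,A>0$ and $q\in(0,1/2)$, and put $v=\theta+\sigma\sum_jG_j$. Suppose that*
$$\Pr[\Pi(v)\in\mathcal A]\ge\tfrac12,\qquad\Pr[\Pi(v+A\sigma G_j')\in\mathcal A]\le q+o(1)\quad\forall j.$$
*Then*
$$b\ \ge\ \frac{nJ}{2A^2}\,\log_2\frac1{2q}\,\sum_{s=1}^{\lfloor n/2\rfloor}\frac1s .$$

*Proof.* Rescale so that $\sigma=1$. Put $K=\bigcup_jK_j$ and $G=\sum_jG_j$.

*Step 1: the budget over all scales.* For $\rho\in(0,1]$, let $\Phi_i(\rho,a)$ be $\operatorname{tr}\mathbf F_i(a)$ when agent $i$ alone adds noise $N(0,\rho I_K)$. By data processing, $\Phi_i\le D/\rho$. Let $a^{i,\rho}$ be the input $\xi+(\theta/n,\dots,\theta/n)$ with $\sqrt{1-\rho}\,G$ added to entry $i$. Put $I_i(\rho)=\mathbb E\,\Phi_i(\rho,a^{i,\rho})$.

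Let $e_i(\rho)\ge0$ be the expected entropy, in nats, of the law $(P_\tau(a^{i,\rho}))_\tau$ under this noise. For the heat semigroup $S_\rho$ and $\psi(x)=-x\ln x$, the standard interpolation identity [22] reads
$$\tfrac d{d\rho}S_{1-\rho}\,\psi(S_\rho h)=\tfrac12S_{1-\rho}\big(\|\nabla S_\rho h\|^2/S_\rho h\big).$$
Applying it to the indicator of each transcript gives $e_i'=I_i/2$.

At $\rho=1$, only agent $i$ is random once $a^{i,1}$ is given. So $e_i(1)$ is at most $\ln2$ times the expected number of bits that agent $i$ sends. By (S), these $n$ expectations refer to the same input law up to $o(1)$. Hence
$$\int_0^1\sum_iI_i(\rho)\,d\rho\le2b\ln2+o(1).\tag{8}$$

*Step 2: the demand at one scale.* Fix $\rho$, a positive integer $s\le\min\{1/(2\rho),n/2\}$, and a set $U$ of $2s$ agents. Let each agent in $U$ add noise $N(0,\rho I_K)$. Let $a$ split $\theta+\sqrt{1-2s\rho}\,G$ evenly, so that the noisy inputs sum to a copy of $v$. Take $\lambda_i=1/s$ on half of $U$ and $\lambda_i=-1/s$ on the other half. Put
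$$X_j=s^{-2}\textstyle\sum_{i\in U}\mathbb E\operatorname{tr}_{K_j}\mathbf F_i(\xi+a),$$
where the trace is over the coordinates in $K_j$.

Average (6) over all the randomness, with $\delta=AG_j'/2$. By (S) and the symmetry of $\delta$, the right side is at most $q+o(1)$. By Plancherel's theorem on $Z$, the left side equals
$$\mathbb E\sum_{\tau\in\mathcal A}\int|\hat\Psi_\tau(\omega)|^2e^{-A^2\|\omega^{(j)}\|^2/2}\,d\omega,$$
where $\omega^{(j)}$ is the restriction of $\sum_i\lambda_i\omega_i$ to $K_j$.

The measure against which the exponential is integrated has total mass $\pi\ge\frac12-o(1)$. By (7), its integral of $\|\omega^{(j)}\|^2$ is at most $X_j/4+o(1)$. Jensen's inequality gives
$$q+o(1)\ge\pi e^{-A^2X_j/(8\pi)}\ge\tfrac12e^{-A^2X_j/4}-o(1).$$
Thus $X_j\ge X^*-o(1)$, where $X^*=4A^{-2}\ln\frac1{2q}$.

*Step 3: summation.* Fisher information is convex under mixtures. So $\operatorname{tr}\mathbf F_i$ in Step 2 is at most the average of $\Phi_i(\rho,\cdot)$ over the noise of the other agents. The argument of $\Phi_i$ then has sum $\theta+N(0,(1-\rho)I_K)$. By (S) and the boundedness of $\Phi_i$,
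$$\textstyle\sum_{i\in U}I_i(\rho)\ge s^2\sum_jX_j-o(1)\ge s^2JX^*-o(1).$$
Averaging over $U$ gives $\sum_iI_i(\rho)\ge nsJX^*/2-o(1)$.

Now take $s=\min\{\lfloor1/(2\rho)\rfloor,\lfloor n/2\rfloor\}$, whose integral over $\rho$ is $\sum_{s\le n/2}1/(2s)$. Fatou's lemma and (8) complete the proof. ∎

The second lemma shows that a signal planted at an unpredictable place goes unnoticed. It is a Gaussian version of the gap-$\ell_\infty$ argument in [20].

**Lemma B.2.** *Let $\theta$, a bounded vector $h$, and a set $\mathcal A$ of transcripts be jointly random and independent of $\xi$. Let $v=\theta+\sigma_0G$, where $G$ is an independent standard Gaussian on $\mathbb R^D$. Then*
$$\Pr[\Pi(v+h)\in\mathcal A]\le2\Pr[\Pi(v)\in\mathcal A]+\frac b{\sigma_0^2}\,\mathbb E\big\|\mathbb E[hh^\top\mid\theta]\big\|_{\rm op}+o(1).$$

*Proof.* Let $a$ split $\theta$ evenly. Let agents 1 and 2 add noise $w=(w_1,w_2)$ with variance $\rho=\sigma_0^2/2$ per coordinate, and take $\lambda=(1,-1,0,\dots,0)$.

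We have $\nabla_iP_\tau/P_\tau=\mathbb E[w_i\mid\tau]/\rho$. Jensen's inequality and the Gaussian moment generating function give $\|\mathbb E[w\mid\tau]\|^2\le2\rho\ln(1/P_\tau)$. Thus the matrix $\mathbf F=\mathbb E_\xi(\mathbf F_1+\mathbf F_2)$, which is a function of $\theta$, has trace at most $4b/\sigma_0^2$.

Apply (6) to the complement of $\mathcal A$ with $\delta=h/2$, and take expectations. The right side is at most
$$\sqrt{1-\Pr[\Pi(v+h)\in\mathcal A]}+o(1)\le1-\tfrac12\Pr[\Pi(v+h)\in\mathcal A]+o(1).$$
Each term on the left equals $\|\Psi_\tau\|_2^2-\frac12\|\Psi_\tau(\cdot+\lambda h)-\Psi_\tau\|_2^2$, which is at least $\|\Psi_\tau\|_2^2-\frac12\|\partial_{\lambda h}\Psi_\tau\|_2^2$. By (7), the left side is therefore at least
$$1-\Pr[\Pi(v)\in\mathcal A]-\tfrac18\mathbb E\,h^\top\mathbf Fh-o(1).$$
Finally, $\mathbb E[h^\top\mathbf Fh\mid\theta]\le\operatorname{tr}\mathbf F\cdot\|\mathbb E[hh^\top\mid\theta]\|_{\rm op}$. ∎

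## Appendix C. The Hard Objective

We hide a descending valley, in the tradition of [23]. A recursive construction for query lower bounds appears in [24]. For our purpose the objective must also be *affine* in the data that describe the valley, and it must tolerate noise in those data.

Write $x=(s,y)$, with a clock $s\in\mathbb R$ and $y=(y^0,y^1)\in\mathbb R^m\times\mathbb R^m$, where $m=\lfloor(d-1)/2\rfloor$. Any remaining coordinate is ignored. Let $[k]=k\bmod2$. By a volume argument, the unit ball of $\mathbb R^m$ contains a set $\mathcal C$ of $2^m$ points at mutual distance at least $1/2$.

**Levels.** Define the sequences $\Sigma_0=(0)$ and
$$\Sigma_h=(3h,\ \underbrace{\Sigma_{h-1},\dots,\Sigma_{h-1}}_{10^7\text{ copies}},\ 3h-2,\ 3h-1,\ 3h).$$
Fix $H\ge1$, let $(\ell_0,\dots,\ell_N)=\Sigma_H$, and put $r_k=100^{\ell_k}$. Then $-3\le\ell_k-\ell_{k-1}\le1$. By induction, $\Sigma_h$ has at least $10^{7h}$ entries, and its radii sum to at most $10^{7h}(1+3\sum_{j\ge1}10^{-j})\le2\cdot10^{7h}$. In particular, $N=\Theta(10^{7H})$ and $\sum_kr_k=\mathcal O(N)$.

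**The path.** Let $p_1,\dots,p_N\in\mathcal C$, and set $p_0=o_0=0$ and $c_0=z_0=0$. Each component of $c_k$ will be a sum of *digits* $r_jp_j$ with distinct levels $\ell_j$.

Step $k\ge1$ acts on component $[k]$ of $c_{k-1}$. It deletes the digits of level at most $\ell_k$, which gives $z_k$. It then adds the digit $r_kp_k$, which gives $c_k$. In that component,
$$c_{k-1}=z_k+r_ko_k,\qquad c_k=z_k+r_kp_k,\qquad\|o_k\|\le100/99 .$$
Define the Euclidean norm
$$\|y\|_k=r_k^{-1}\big(\|y^{[k]}\|^2+10^8\|y^{[k-1]}\|^2\big)^{1/2}.$$
A *cell* is a pair $(k,z)$, where $z$ is a possible value of $z_k$.

**(P1)** *Different values of the digits in $z_k$ give points at $\|\cdot\|_k$-distance at least 47. In particular, $z_k$ determines $p_{k-1}$.*

To see this, consider a component in which the digits differ, and let $\ell$ be the highest level at which they do. That component differs by at least $100^\ell(\frac12-\frac2{99})\ge0.47\cdot100^\ell$. In component $[k]$ we have $\ell\ge\ell_k+1$. In the other we have $\ell\ge\ell_{k-1}\ge\ell_k-1$.

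**The schedule.** Each step has a flat-bottomed well of depth $w_k(s)\ge0$, and a funnel with a switch $\mu_k(s)\in[0,1]$. Let $s_k=4M\sum_{j\le k}r_j$, where $M$ is a large constant.

The total depth $W=\sum_kw_k$ is a smooth function with $0\le W'\le3$ and $W''=\mathcal O(1)$. It vanishes for $s\le-1$, has $W'=3$ on $[0,s_N]$, and is constant for $s\ge s_N+1$. Well $i$ *expires* at the first step $k>i$ with $\ell_k\ge\ell_i-2$.

For $s\le s_0$, set $w_0=W$ and $\mu_0=1$, with all other depths and switches zero. Step $k\ge1$ occupies $[s_{k-1},s_k]$ and has four quarters. In each, the change follows a fixed smooth monotone profile that is constant near both ends.

1. The switch $\mu_k$ rises from 0 to 1. The growth $W'$ still goes to $w_{k-1}$.
2. The share of $W'$ going to $w_k$ rises from 0 to 1. The rest goes to $w_{k-1}$.
3. The switch $\mu_{k-1}$ falls to 0. The depths of the wells expiring at $k$ are transferred to $w_k$.
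4. A function $\beta_k$ rises from 0 to 1, and the *target* $c(s)=(1-\beta_k)c_{k-1}+\beta_kc_k$ moves.

Set $\beta_0=0$, and $c(s)=0$ for $s\le s_0$. After $s_N$, only $w_N$ changes. Well $i$ is *alive* from the start of step $i$ until its depth has been transferred. The functions $w_k,\mu_k,\beta_k$ do not depend on $p$. Three properties follow.

**(P2)** *If well $i$ is alive, then $\|c(s)-z_i\|_i\le2$.* During step $i$ this distance is at most $100/99$. Later moves before expiry alter only digits of level at most $\ell_i-3$, which adds at most $0.03$.

**(P3)** *During step $k$, the alive wells other than $k$ have distinct levels, all at least $\ell_{k-1}$.* This holds because a well $i$ that survives a step $j>i$ has $\ell_i\ge\ell_j+3$.

**(P4)** *We have $w_k=\mathcal O(r_k^{7/6})$, $w_k'=\mathcal O(r_k^{1/6})$ and $w_k''=\mathcal O(r_k^{-5/6})$, apart from the term $W''$ at the two ends.*

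For (P4), let step $k$ be an entry of an occurrence of $\Sigma_h$ that lies outside its copies of $\Sigma_{h-1}$. Then $r_k\ge10^{6h-4}$. If $h=H$, use $w_k\le\max W=\mathcal O(10^{7H})$. Otherwise consider the enclosing $\Sigma_{h+1}$. Its first well has level $3h+3$, and the older wells that survive that step have higher levels. None of these expires during the copies of $\Sigma_h$. So all of $w_k$ was created within this $\Sigma_{h+1}$, and $w_k=\mathcal O(10^{7h})$. The derivative bounds follow because $w_k$ changes only in steps of level at least $\ell_k-3$, which last $\Omega(r_k)$.

**The function.** Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Put
$$F(s,y)=s+\varphi\big(\sqrt{1+\|y\|^2}-2s\big).$$
Then $F\ge0$, $F(0)\le1$, and $\nabla^2F=\mathcal O(1)$.

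Each cell $(k,z)$ carries data $(\iota,o,p)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. We call the last $m$ coordinates its *pointer block*. Define
$$\begin{aligned}\Gamma_{k,z}(\iota,o,p)={}&\iota\,w_k(s)\,\chi(\|y-z\|_k/3)\\&+\mu_k(s)\,\chi(\|y-z\|_k/6)\Big[\iota\,r_k\big(200-\|y-z\|_k^2\big)+2\big\langle(1-\beta_k)o+\beta_kp,\,(y-z)^{[k]}\big\rangle\Big].\end{aligned}$$
The first term is the well and the second is the funnel. For $v=(v_{k,z})\in\mathbb R^D$, let
$$f_v=F-\textstyle\sum_{(k,z)}\Gamma_{k,z}(v_{k,z}).$$
This is affine in $v$, and $D\le(N+1)(2m+1)2^{mN}$.

Let $\theta(p)$ equal $(1,o_k,p_k)$ in each cell $(k,z_k)$, and zero elsewhere. Call $v$ *$\eta$-close* to $\theta(p)$ if, in every cell, the scalar entries differ by at most $\eta/N$ and each vector entry differs by at most $\eta$ in norm.

**Lemma C.1.** *There are absolute constants $\eta,\eta',C_1>0$ such that the following holds whenever $v$ is $\eta$-close to $\theta(p)$. The function $f_v$ is $C_1$-smooth, $f_v(0)-\inf f_v\le C_1N$, and*
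$$\|\nabla f_v(s,y)\|\le\eta'\ \Longrightarrow\ \|y-z_N\|_N\le6 .$$

*Proof.* First take $v=\theta(p)$ and write $f=f_v$.

*Smoothness and gap.* During step $k$, only funnels $k-1$ and $k$ are present, and their radii are comparable. They have size $\mathcal O(r_k)$ and bounded second derivatives. Their $s$-derivatives are at most an absolute constant divided by $M$. Fix $M\ge400$ so that the funnels contribute at most $1/2$ to $|\partial_sf|$.

By (P3) and (P4), the Hessians of the wells sum to $\mathcal O(1+\sum_\ell100^{-5\ell/6})=\mathcal O(1)$. The wells and funnels have total size $\mathcal O(N)$, which bounds the gap.

*A common direction.* Write $c=c(s)$. If $\|y-z_i\|_i\ge2$, then (P2) shows that $\|y-z_i\|_i$ is nondecreasing in the direction $y-c$. So every cutoff $\chi$ that is present is nonincreasing in that direction.

Where $\mu_i\ne0$, the bracket of funnel $i$ equals
$$r_i\big(200-\|y-c\|_i^2+\|c-z_i\|_i^2\big).$$
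It is positive on the support of its cutoff, where $\|y-c\|_i\le14$. Hence every well and every funnel contributes nonnegatively to $\langle\nabla_yf,y-c\rangle$.

Call well $j$ *growing* if it is receiving depth. The schedule ensures that $\mu_j=1$ in this case. On the support $\{\|y-z_j\|_j\le6\}$ of that well, funnel $j$ contributes $2r_j\|y-c\|_j^2$. Since $\|y-c\|\le r_j\|y-c\|_j$, on that support we obtain
$$\|\nabla_yf\|\ge2\|y-c\|_j,\tag{9}$$
provided that $F$ also contributes nonnegatively.

*The region $s\ge s_0$.* During step $k$, all wells and funnels are supported in
$$\|y\|\le13\textstyle\sum_{j\le k}r_j\le1313\sum_{j<k}r_j\le s,$$
and the same holds after $s_N$ with $k=N$. So where $\varphi'\ne0$ we have $\|y\|\ge1$ and
$$\nabla f=\nabla F=\big(1-2\varphi',\ \varphi'y/\sqrt{1+\|y\|^2}\big),$$
whose norm is bounded below. Elsewhere $\nabla F=(1,0)$, and there are three cases.

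- If $y$ is in the support of no growing well, then $\partial_sf\ge1/2$.
- If $y$ is in the support of a growing well $j$ and $\|y-c\|_j\ge10^{-10}$, then (9) bounds the gradient below.
- Otherwise $\|y-c\|_j<10^{-10}$ for a growing well $j$. By (P3), every alive well $i$ has $r_i\ge10^{-6}r_j$, so $\|y-c\|_i\le1$. By (P2), $y$ lies on the flat bottom of every alive well. For $s\le s_N$ this gives $\partial_sf\le1-3+1/2$.

For $s>s_N$ only well $N$ can grow, so the first case applies whenever $\|y-z_N\|_N>6$.

*The region $s<s_0$.* Here $c=0$, so $F$ contributes nonnegatively, and the only funnel is constant in $s$.

- If $\|y\|_0\le1$, then $\partial_sf=1-2\varphi'-W'\le-1$, since $\varphi'=1$ for $s\le0$ and $W'=3$ for $s\ge0$.
- If $1<\|y\|_0\le6$, then (9) applies with $j=0$, because $\mu_0=1$.
- If $\|y\|_0>6$, then $\|y\|\ge1$, $\partial_sf=1-2\varphi'$ and $\|\nabla_yf\|\ge\varphi'/\sqrt2$.

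Thus $\|\nabla f\|\ge3\eta'$ whenever $\|y-z_N\|_N>6$, for some absolute $\eta'>0$.

*Perturbation.* By (P1), at any point at most one cell of each step contributes to $f_v-f_{\theta(p)}$. The vector entries involve at most two steps, and they add $\mathcal O(\eta)$ to the gradient and the Hessian. By (P3) and (P4), the functions multiplying the scalar entries have total gradient $\mathcal O(N)$ and total Hessian $\mathcal O(1)$. These entries therefore also add $\mathcal O(\eta)$. The function values change by $\mathcal O(\eta N)$. A small enough $\eta$ completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

We use one elementary estimate. Let $p$ be uniform on $\mathcal C$, and let $Y=p+N(0,\frac4mI_m)$. Then
$$\mathbb E\max_{p'}\Pr[p=p'\mid Y]\le2^{-m}\cdot2^{m/2}e^{m/8}\le2^{-m/4}.\tag{10}$$
Indeed, the left side is $2^{-m}$ times the integral of the pointwise maximum of the $2^m$ Gaussian densities. The bound follows from $\|Y-p\|^2\ge\|Y\|^2/2-1$.

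**Proof of Theorem IV.4.**

*Normalization.* Replace $f_v(x)$ by $(L\nu^2/C_1)f_v(x/\nu)$, where $\nu=C_1\epsilon/(L\eta')$. Under Lemma C.1, this function is $L$-smooth and has gap at most $L\nu^2N$. Its $\epsilon$-stationary points correspond to $\eta'$-stationary points of $f_v$. Choose the largest $H$ with $L\nu^2N\le\Delta$. Then $N=\Theta(T_\epsilon)$. By taking $C$ large, we may assume that $N$ and $m/\log(nN)$ exceed any fixed constant.

*The instance.* Draw $p_1,\dots,p_N$ independently and uniformly from $\mathcal C$. Let $K_t$ be the pointer block of cell $(t,z_t)$, for $1\le t\le N-1$. Put $\sigma=\eta/(4\sqrt m)$ and $\sigma_0=(mN)^{-2}$. Form $v$ from $\theta(p)$ by adding two independent noises:

- *Fine noise* $N(0,\sigma_0^2I_D)$.
- *Pointer noise* $N(0,\sigma^2I_m)$, independently in every pointer block. Outside $K_1,\dots,K_{N-1}$, it is replaced by zero in any block where its norm exceeds $\eta/2$.

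Let $v'$ be defined in the same way, with the replacement made in all blocks. Gaussian concentration gives $\Pr[v\ne v']\le Ne^{-m/2}$. Every coordinate of the fine noise is at most $\eta/(2mN)$ in absolute value, except with probability $2De^{-\eta^2m^2N^2/8}$. So $v$ is $\eta$-close to $\theta(p)$ with probability at least $0.9$.

Split $v$ into shares $a_i$ as in Appendix B, and give agent $i$ the function $f_{na_i}$. Since $f_v$ is affine in $v$, the average of these functions is $f_v$.

*Acceptance.* Suppose a protocol solves (1) with $b_0$ bits, and stop it after $b_0$ bits on inadmissible inputs. By Lemma C.1 and (P1), a correct output determines $p_{N-1}$. Let agent 1 append its guess of $p_{N-1}$, so that the length is at most $b=b_0+m$. Let $\mathcal A$ be the set of transcripts ending in the correct guess. For each $\Lambda$, we can fix the random string so that
$$\Pr[\Pi(v)\in\mathcal A]\ge0.9\cdot\tfrac23>\tfrac12 .$$
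If $b>2^{m/16}$, then $b_0\ge n^2mN$ and the bit bound holds. So assume $b\le2^{m/16}$.

*Scrambling one pointer.* Fix $t$, put $A=8/\eta$, and let $G_t'$ be a fresh standard Gaussian on $K_t$. Note that $A^2\sigma^2=4/m$. Write
$$v'+A\sigma G_t'=\theta'+(\text{fine noise})+h,$$
where $h$ consists of the entries of $\theta(p)$ belonging to steps $k>t$.

Let $\mathcal H$ be generated by $p_1,\dots,p_{t-1}$, by the pointer noise of $v'$, and by $Y=p_t+A\sigma G_t'$, viewed in $\mathbb R^m$. The vector $\theta'$ is $\mathcal H$-measurable. Put $\zeta=\max_{p'}\Pr[p_t=p'\mid Y]$, and note that $\zeta\ge2^{-m}$.

Given $\mathcal H$, each of $p_t,\dots,p_N$ takes any one value with probability at most $\zeta$. By (P1), the same holds for each $z_k$ with $k>t$. Since $\|h\|^2\le4N$, every unit vector $u\in\mathbb R^D$ satisfies
$$\mathbb E[\langle u,h\rangle^2\mid\mathcal H]\le4N\sum_{k>t}\mathbb E\big[\|u_{k,z_k}\|^2\mid\mathcal H\big]\le4N\zeta .$$
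By convexity of the norm, $\mathbb E\|\mathbb E[hh^\top\mid\theta']\|_{\rm op}\le4N\,\mathbb E\zeta$.

When $h$ is absent, the protocol guesses $p_{N-1}$ with probability at most $\mathbb E\zeta$. Lemma B.2 and (10) now give
$$\Pr[\Pi(v+A\sigma G_t')\in\mathcal A]\le Ne^{-m/2}+\big(2+4Nb(mN)^4\big)2^{-m/4}+o(1)\le\tfrac12\,2^{-m/8}+o(1).$$

*Bits.* Apply Lemma B.1 with $J=N-1$ and $q=\frac122^{-m/8}$. The vectors $\sigma G_t$ are the pointer noises on the $K_t$, and $\theta$ is the rest of $v$. We obtain
$$b_0+m\ge\frac{n(N-1)m}{16A^2}\sum_{s=1}^{\lfloor n/2\rfloor}\frac1s .$$
Since $N$ is large, $b_0=\Omega(n\log n\cdot dT_\epsilon)$.

*Rounds.* Take a partition $\mathcal P$ into $k\ge2$ parts, and an admissible instance $\tilde f_1,\dots,\tilde f_k$ for $k$ players. Give $(n/k)\tilde f_j$ to one agent in part $j$, and the zero function to all other agents. Each player simulates its own part and broadcasts the messages that leave it.

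A protocol with $R$ rounds thus becomes a $k$-player protocol with at most $2B|E(\mathcal P)|R$ bits. The bit bound gives $B|E(\mathcal P)|R=\Omega(k\log k\cdot dT_\epsilon)$. Maximizing over $\mathcal P$ completes the proof. ∎

**Proof of Proposition IV.5.** Take $\mathcal C\subset\mathbb R^d$, that is, $m=d$. Let $v=p+\sigma G$, with $p$ uniform on $\mathcal C$ and $\sigma=1/(20\sqrt d)$. Split $v$ into shares $a_i$ and set $g_i=10\epsilon na_i$.

With probability at least $1-e^{-d/2}$, we have $\|v-p\|\le1/10$. The gap is then at most $61\epsilon^2/L\le\Delta$. Any $\epsilon$-stationary point $x$ satisfies $\|Lx/(10\epsilon)-p\|\le1/5$, and so determines $p$.

Append agent 1's guess of $p$ to the transcript, let $\mathcal A$ be the transcripts with the correct guess, and fix the random string as before. By (10), Lemma B.1 applies with $J=1$, $A=40$ and $q=2^{-d/4}$. Hence $b_0+d=\Omega(nd\log n)$, and the claim follows for large $n$. ∎
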